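# A Geometric-Mean Law for Bregman Projections with Gaussian Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched Bregman projection (SBP) method seeks a structured solution of a consistent linear system by projecting exactly onto $\tau$ sketched equations at a time. Its known non-adaptive global rates ask for at least order $m$ equations per halving of the error, where $m$ is the rank of the system. In contrast, one Gaussian sketch of size about $\delta$, the statistical dimension of the solution, recovers it outright. We locate the method between these two scales, for fresh Gaussian sketches and zero dual initialization. All counts hold with high probability, up to factors polynomial in logarithms and in the condition number of the usual error bound.

For every strongly convex generating function satisfying that error bound, $\sqrt{m(\delta+\tau)}$ equations per halving suffice. A group-sparse example shows that the order $\sqrt{m\delta}$ cannot be improved for small sketches. For isotropic Gaussian measurements of an $N\times N$ matrix of rank $r$, with singular values at most the nuclear-norm weight, the order $r^{5/7}N^{9/7}$ is both sufficient and necessary when $r\ll N$ and $\tau\ll rN$. The results persist when each sketch is chosen from a pool by a rule that favours large sketched residuals, and the pool size enters only logarithmically.

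## 1 Introduction

The Kaczmarz method [1, 2] solves a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$
by orthogonal projections onto single equations. It has been extended in two directions. The sparse Kaczmarz method [3, 4] projects in the Bregman distance of a strongly convex function $f$, and converges to the solution $\bar x$ of (1.1) that minimizes $f$. Sketch-and-project [5, 6] projects onto $\tau$ linear combinations of the equations. Yuan, Zhang, Wang and Zhang [7] merged the two into the sketched Bregman projection (SBP) method
$$x^{k+1}=\arg\min_x D_f^{x_*^k}(x^k,x)\quad\text{subject to}\quad S_k^\top Ax=S_k^\top b,\tag{1.2}$$
and proved linear convergence for non-adaptive and adaptive choices of $S_k\in\mathbb R^{m\times\tau}$. Kostic and Salzo [8] studied (1.2) for Legendre functions.

The purpose of $f$ is to exploit structure, but the rates do not reflect this. Suppose that $A$ has rank $m$. The non-adaptive contraction factor of [7] is at best $1-\tau/(\kappa m)$, where $\kappa$ is the condition number of an error bound. The guarantee thus asks for order $\kappa m$ sketched equations per halving, however simple $\bar x$ is. Later global rates [9, 10, 11] likewise multiply an error bound constant by a Euclidean spectral constant, and the sharp dependence on the sketch size found in [12] concerns the latter.

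Compressed sensing suggests a much smaller number. A single step (1.2) with a Gaussian sketch returns $\bar x$ once $\tau$ passes a threshold $\delta$, the statistical dimension [13, 14]. This raises a basic question about the method: *how many sketched equations does it need when it sees only a few at a time?*

We answer this for fresh Gaussian sketches and $x_*^0=0$. The following statements hold with high probability. They suppress factors polynomial in $\kappa$ and in logarithms, and $\ll$ means smaller by such a factor.

1. For every strongly convex $f$ satisfying the error bound, $\sqrt{m(\delta+\tau)}$ equations per halving suffice (Theorem 4.1).
2. There are group-sparse problems with $\kappa=3$ that need $\sqrt{m\delta}$ equations, throughout the range $\tau\ll\delta\ll m$ (Theorem 5.2). So the worst-case cost is the geometric mean of the two classical scales.
3. Let $A=I$ and $f=\lambda\|\cdot\|_*+\frac12\|\cdot\|_F^2$, and let $\bar x$ be an $N\times N$ matrix of rank $r\ll N$ with singular values at most $\lambda$. If $\tau\ll rN$, then $r^{5/7}N^{9/7}$ equations are necessary and sufficient, although $\delta=O(rN)$ (Theorem 5.3).
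4. Let $A=I$ and $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$, and let $\bar x$ be $s$-sparse with entries at most $\lambda$ in modulus. Then $s+\tau$ equations per halving suffice (Theorem 5.1).

We have not optimized the suppressed factors. The upper bounds improve on [7] for large, well-conditioned problems, and not when $\kappa$ is comparable to $m$.

The proofs rest on the observation that each step adds Gaussian noise to the dual iterate. Recent noise helps, because it keeps the iterate away from points where the dual function has atypically large curvature. Accumulated noise hurts, because the dual solution set can absorb only a limited amount of it. In our lower bounds, the first exact projection uses up almost all of this amount.

Other streaming algorithms attain sparsity-dependent guarantees through tuned step sizes and regularization schedules [15, 16]. Our subject is the exact projection (1.2), whose step length cannot be tuned. In the dual it is exact minimization over a random subspace, for which the analysis of random pursuit [17] gives rates proportional to $1/m$.

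Section 2 collects preliminaries, and Section 3 describes the method and the sampling rules. Section 4 proves the general rate. Section 5 treats sparse, group-sparse and low-rank solutions, including the lower bounds. Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a linear map. The letters $C,c$ denote positive absolute constants that may change from line to line. The vector $\xi$ is standard Gaussian and independent of the algorithm. An expectation involving an iterate and $\xi$ is taken over $\xi$ only.

### 2.1 Bregman distance and error bound

Let $f:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex. For $x_*\in\partial f(x)$, put
$$D_f^{x_*}(x,x')=f(x')-f(x)-\langle x_*,x'-x\rangle.$$

If the columns of $U$ form an orthonormal basis of the range of $A$, then a Gaussian sketch of $(A,b)$ is a Gaussian sketch of $(U^\top A,U^\top b)$. Rescaling $(A,b)$ does not change (1.2). We may therefore assume that $A$ has full row rank $m$ and $\|A\|^2=\mu$. Define
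$$\phi(y)=f^*(A^\top y)-\langle b,y\rangle+f(\bar x).$$
For $x=\nabla f^*(A^\top y)$ we have $\phi(y)=D_f^{A^\top y}(x,\bar x)$ and $\nabla\phi(y)=Ax-b$. Thus $\phi$ is convex and nonnegative, and its gradient is 1-Lipschitz. The dual solution set
$$Y=\{\phi=0\}=\{y:A^\top y\in\partial f(\bar x)\}$$
is nonempty, convex and compact. We exclude the trivial case $0\in Y$ and put $R=\operatorname{dist}(0,Y)$.

**Assumption E.** There is $\kappa\ge1$ such that $\operatorname{dist}(y,Y)^2\le2\kappa\,\phi(y)$ whenever $\phi(y)\le\phi(0)$.

The error bound $\gamma D_f^{x_*}(x,\bar x)\le\|Ax-b\|^2$ used in [4, 7] implies Assumption E with $\kappa=2\|A\|^2/(\mu\gamma)$. Indeed, $\sqrt{2\phi}$ then decreases by at least $\kappa^{-1/2}$ per unit length along the gradient flow of $\phi$; see [18].

A nonnegative function $h$ with 1-Lipschitz gradient satisfies $\|\nabla h\|^2\le2h$, so $\sqrt{2h}$ is 1-Lipschitz. Combining this with convexity gives, for $\phi(y)\le\phi(0)$ and $e=\sqrt{2\phi(y)}$,
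$$e\le\operatorname{dist}(y,Y)\le\sqrt\kappa\,e,\qquad \frac{e}{2\sqrt\kappa}\le\|\nabla\phi(y)\|\le e.\tag{2.1}$$

We measure curvature by
$$h_y(v)=\phi(y+v)-\phi(y)-\langle\nabla\phi(y),v\rangle,\qquad B_y(t)=\mathbb E\,h_y(t\xi)=\mathbb E\,\phi(y+t\xi)-\phi(y).$$
The function $\sqrt{2h_y}$ is 1-Lipschitz, the ratio $B_y(t)/t$ is nondecreasing in $t>0$, and
$$0\le B_y(t)\le mt^2/2,\qquad |B_y(t)-B_{y'}(t)|\le t\sqrt m\,\|y-y'\|.\tag{2.2}$$

### 2.2 Gaussian sketching

A Gaussian sketch is an $m\times\tau$ matrix with independent $N(0,1)$ entries, where $1\le\tau\le m$. We use four classical facts.

**(G1)** [19] If $F$ is $L$-Lipschitz and $Z=F(\xi)-\mathbb EF(\xi)$, then $\mathbb EZ^2\le L^2$, $\mathbb P(|Z|>Lu)\le2e^{-u^2/2}$ and $\mathbb E\exp(Z^2/(4L^2))\le\sqrt2$.

**(G2)** [20] If $\mathcal C\subset\mathbb R^m$ is convex, then $\mathbb P(\xi\notin\mathcal C,\ \operatorname{dist}(\xi,\mathcal C)\le u)\le4m^{1/4}u$.

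**(G3)** (Sudakov–Fernique [21].) If two Gaussian processes have the same mean function, and the increments of the first have variances no larger than those of the second, then the expected supremum of the first is at most that of the second.

**(G4)** [22] The singular values of an $N\times N$ standard Gaussian matrix are distributed as those of a bidiagonal matrix with independent chi-distributed entries. Its diagonal is $\chi_N,\dots,\chi_1$ and its off-diagonal is $\chi_{N-1},\dots,\chi_1$.

## 3 The method

### 3.1 The SBP method

By duality [7, Section 3.1], the projection (1.2) amounts to minimizing $\phi$ over an affine subspace. The unknown constant $f(\bar x)$ plays no role in the computation.

> **Algorithm 1** SBP method with Gaussian sketches
>
> 1: **Input:** $f$, $A$, $b$, sketch size $\tau$, pool size $\beta$. Set $y^0=0$, $x_*^0=0$, $x^0=\nabla f^*(0)$.
>
> 2: **for** $k=0,1,\dots,K-1$ **do**
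>
> 3: $\quad$ draw $\beta$ new independent Gaussian sketches and select one of them, $S_k$
>
> 4: $\quad$ $w^k\in\arg\min_{w\in\mathbb R^\tau}\phi(y^k+S_kw)$
>
> 5: $\quad$ $y^{k+1}=y^k+S_kw^k$, $\ x_*^{k+1}=A^\top y^{k+1}$, $\ x^{k+1}=\nabla f^*(x_*^{k+1})$
>
> 6: **Output:** $x^K$

Any measurable choice of minimizer is allowed in line 4. We write
$$p^k=Ax^k-b,\qquad e_k=\sqrt{2\phi(y^k)},\qquad Y_k=\{\phi\le\phi(y^k)\},\qquad \sigma_{i,j}^2=\sum_{i\le k<j}\|w^k\|^2,$$
and call $\sigma_{i,j}$ the *noise* of the steps $i,\dots,j-1$. The errors $e_k$ are nonincreasing, and $e_0\le R$. Let $K'$ be the last index $k\le K$ with $e_k>0$.

### 3.2 The sampling rule

Call step $k$ *efficient* if $\|S_k^\top p^k\|\ge\frac12\sqrt\tau\,\|p^k\|$.

**Assumption S.** Given the past, each step is efficient with probability at least $1/2$.

Non-adaptive sampling ($\beta=1$) satisfies this, because $\mathbb P(\chi_\tau\ge\sqrt\tau/2)\ge1/2$. By stochastic domination, so does any rule whose selection probabilities are ordered like the values $\|S^\top p^k\|$ in the pool.

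When $AA^\top$ is a multiple of the identity, the same holds for rules that depend in this monotone way only on the sketched losses of [7]. Indeed, $\|S^\top p^k\|^2$ is then a constant times the sketched loss times an independent $\chi_m^2$ variable. This covers the max-distance and proportional rules, and the capped and sketch-Motzkin rules with uniform auxiliary distributions.

## 4 Convergence analysis

### 4.1 Important constants

The statistical dimension of the problem is
$$\delta=\mathbb E\operatorname{dist}(\xi,\operatorname{cone}Y)^2.$$
The first step returns $\bar x$ with $\phi(y^1)=0$ exactly when the range of $S_0$ meets $Y$. For non-adaptive sampling, this event has its phase transition at $\tau\approx\delta$ [13]. When $A=I$, $\delta$ is the statistical dimension of the descent cone of $f$ at $\bar x$.

Fix the number of steps $K$ and a failure probability $\eta\in(0,1)$. With a sufficiently large absolute constant $C_0$, put
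$$Q=C_0\,m\beta\kappa K/\eta,\qquad P=Q^{10},\qquad \ell=\lceil\log_2Q\rceil,\qquad \Lambda=\kappa\ell^6.$$
No other constant depends on $C_0$, so a factor $\ell$ absorbs any of them.

**Definition 4.1.** For $\sigma\ge0$ let
$$\omega(\sigma)=\mathbb E\operatorname{dist}(\sigma\xi,Y),\qquad V(\sigma)=\Lambda(R+\sqrt\tau\,\sigma).$$
Call $\sigma$ *admissible* if $\omega(\sigma)\le V(\sigma)$, and define
$$d_\star=\sup_{\sigma\text{ admissible}}\ \inf_{\rho>0}\ \frac{\big(\omega(\sqrt{\sigma^2+\rho^2})+V(\sigma)\big)^2}{\rho^2}.$$

The function $\omega$ is convex, nondecreasing and $\sqrt m$-Lipschitz. The number $d_\star$ plays the role of $\delta$ for a starting point that already carries noise.

**Lemma 4.1.** $d_\star\le C\Lambda^2\sqrt{m(\delta+\tau)}$.

*Proof.* Put $\sigma_\circ=R/(2+2\sqrt\delta)$. We first show that $\omega(\sigma_\circ)\le3R$. Let $\hat y$ be the point of $Y$ nearest to $0$. Write $\xi=sy+z$ with $s\ge0$, $y\in Y$ and $\|z\|=\operatorname{dist}(\xi,\operatorname{cone}Y)$. Since $\langle y,\hat y\rangle\ge R^2$,
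$$sR\le Z:=|\langle\xi,\hat y\rangle|/R+\|z\|,\qquad \mathbb EZ\le1+\sqrt\delta.$$
With probability at least $1/2$ we have $\sigma_\circ Z\le R$. Then $\sigma_\circ s\le1$, and the point $\sigma_\circ sy+(1-\sigma_\circ s)\hat y\in Y$ lies within $2R$ of $\sigma_\circ\xi$. Mean and median differ by at most the standard deviation, which is at most $\sigma_\circ\le R$. This proves the claim.

Now let $\sigma$ be admissible. If $\sigma\le\sigma_\circ/2$, take $\rho=\sigma_\circ/2$. The quotient in Definition 4.1 is then at most $C\Lambda^2(\delta+\tau)$, which suffices because $\delta+\tau\le2m$.

If $\sigma>\sigma_\circ/2$, take $\rho^2=2\sigma V(\sigma)/\sqrt m$. Then
$$\omega(\sqrt{\sigma^2+\rho^2})\le\omega(\sigma)+\sqrt m\,\rho^2/(2\sigma)\le2V(\sigma).$$
So the quotient is at most $5\sqrt m\,V(\sigma)/\sigma\le C\Lambda\sqrt{m(\delta+\tau)}$. ∎

### 4.2 Convergence of non-adaptive and adaptive SBP

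**Theorem 4.1.** Under Assumptions E and S, with probability at least $1-\eta$, Algorithm 1 satisfies
$$\frac{D_f^{x_*^K}(x^K,\bar x)}{D_f^{x_*^0}(x^0,\bar x)}\le4\exp\Big(-\frac{K\tau}{\kappa^3\ell^8(d_\star+\tau)}\Big)\le4\exp\Big(-\frac{K\tau}{\Lambda^5\sqrt{m(\delta+\tau)}}\Big).$$

The proof occupies the rest of this section. We begin by showing that, after a Gaussian perturbation, large curvature at any finer scale is exponentially unlikely. The argument uses the change of variables familiar from transport proofs of Gaussian inequalities [23]. Variance bounds for such divergences appear in [24]. Throughout, $\theta=10^{-5}$.

**Lemma 4.2.** For $y\in\mathbb R^m$, $0<t\le\theta\sigma$ and $u\ge1$, with probability at least $1-e^{-u}$,
$$B_{y+\sigma\xi}(t)\le Ct^2\big(\sigma^{-2}B_y((1+2\theta)\sigma)+u\big).$$

*Proof.* Fix $s\in[\sigma,(1+\theta)\sigma]$ and put
$$h(v)=s^{-2}h_y(sv),\qquad H=\nabla^2\phi(y+s\xi),\qquad X=\sigma^{-2}h_y((1+2\theta)\sigma\xi).$$
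Almost surely $H$ exists and $0\preceq H\preceq I$. The map $v\mapsto v+\nabla h(v)$ is a bi-Lipschitz bijection, so
$$\mathbb E\Big[\det(I+H)\exp\big(-\langle\xi,\nabla h(\xi)\rangle-\tfrac12\|\nabla h(\xi)\|^2\big)\Big]=1.$$
Here $\det(I+H)\ge2^{\operatorname{tr}H}$ and $\frac12\|\nabla h\|^2\le h$. Since $h_y$ is convex and nondecreasing along rays,
$$h(\xi)+\tfrac\theta2\langle\xi,\nabla h(\xi)\rangle\le h((1+\tfrac\theta2)\xi)\le X.$$
Therefore $\mathbb E[2^{\operatorname{tr}H}\exp(-2X/\theta)]\le1$.

The function $\sqrt{2X}$ is 2-Lipschitz in $\xi$, so (G1) gives $\mathbb E\exp(X/16)\le\sqrt2\exp(\mathbb EX/8)$. Hölder's inequality with weights $\theta/64$ and $1-\theta/64$ now yields
$$\mathbb E\exp\big(c\operatorname{tr}\nabla^2\phi(y+s\xi)\big)\le3\exp(\mathbb EX).\tag{4.1}$$

Let $\xi'$ be an independent copy of $\xi$. The heat equation gives
$$\frac{2}{t^2}B_{y+\sigma\xi}(t)=\frac1{t^2}\int_0^{t^2}\mathbb E_{\xi'}\operatorname{tr}\nabla^2\phi(y+\sigma\xi+\sqrt a\,\xi')\,da.$$
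By Jensen's inequality and (4.1) with $s=\sqrt{\sigma^2+a}$, the left side obeys the same exponential moment bound. Markov's inequality completes the proof. ∎

The exponential tail permits a union bound over all coefficients that the algorithm might choose. This is how we handle the dependence of $w^k$ on $S_k$.

**Lemma 4.3.** Under Assumptions E and S, there are an absolute constant $c_1>0$ and an event $\mathcal G$ of probability at least $1-\eta/2$ on which the following hold.

(a) For $k<K'$, we have $\|S_k\|\le Q$ and $\|w^k\|\le Q^2e_k$. In particular, $\sigma_{i,j}\le Q^3e_i$ for $i<j\le K'$.

(b) Any $\ell$ consecutive steps include an efficient one. An efficient step $k<K'$ has $\|w^k\|\ge e_k/Q^3$.

(c) If step $k<K'$ is efficient and $t>0$ satisfies $B_{y^k}(t)/t+\tau\ell t\le c_1\sqrt\tau\|p^k\|$, then
$$\phi(y^k)-\phi(y^{k+1})\ge\tfrac14t\sqrt\tau\|p^k\|,\qquad \|w^k\|\ge t/2.$$

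(d) Let $i<j\le K'$, $M=(j-i)\tau$ and $\sigma=\sigma_{i,j}\ge e_i/P$. Then
$$\mathbb E\operatorname{dist}(y^i+\sigma\xi,Y_i)\le C\sigma\sqrt{M\ell},\tag{4.2}$$
and for $0<t\le\theta\sigma/4$,
$$B_{y^j}(t)\le Ct^2\big(\sigma^{-2}B_{y^i}((1+2\theta)\sigma)+M\ell\big)+te_i/P.\tag{4.3}$$

(e) Put $F_\rho(y)=\mathbb E\operatorname{dist}(y+\rho\xi,Y)$. For $k<K'$ and $0\le\rho\le PR$,
$$\big|F_\rho(y^{k+1})-F_{\sqrt{\rho^2+\|w^k\|^2}}(y^k)\big|\le C\|w^k\|\sqrt{\tau\ell}+R/P.$$

*Proof.* We show that each item fails with probability at most $C\eta/C_0$.

(a) By Markov's inequality, all $K\beta$ candidate sketches have norm at most $Q$, except with probability $K\beta m^2/Q^2$.

Suppose that $k<K'$ and $\|w^k\|>Q^2e_k$. The space $y^k+\operatorname{range}(S_k)$ misses $Y$, while $\operatorname{dist}(y^{k+1},Y)\le\sqrt\kappa e_k$. Consider the column of $S_k$ whose coefficient has the largest modulus. Up to sign, it lies outside the convex set
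$$\bigcup_{t>0}t(Y-y^k)+\operatorname{span}(\text{the other columns}),$$
but within distance $\sqrt{\kappa\tau}/Q^2$ of it. Apply (G2) conditionally on the past and the other columns. A union bound over steps, candidates, columns and signs gives probability at most $8K\beta m^2\sqrt\kappa/Q^2$.

(b) By Assumption S, the first claim fails with probability at most $K2^{-\ell}$. For the second, $S_k^\top p^{k+1}=0$ gives $\|S_k^\top p^k\|\le Q^2\|w^k\|$, and we apply (2.1).

(c) It suffices to treat the largest $t$ satisfying the hypothesis, which is determined by the past. Write $y=y^k$ and $p=p^k$. For a candidate $S$, let $v=S^\top p/\|S^\top p\|$. Then
$$Sv=\chi\,p/\|p\|+\xi_\perp,\tag{4.4}$$
where $\chi=\|S^\top p\|/\|p\|$ has law $\chi_\tau$, and $\xi_\perp$ is an independent standard Gaussian vector in $p^\perp$.

We have $\sqrt{2h_y(-tSv)}\le t\chi+\sqrt{2h_y(-t\xi_\perp)}$, and $\mathbb Eh_y(-t\xi_\perp)\le B_y(t)$ by Jensen's inequality. By (G1), except with probability $Q^{-2}$,
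$$h_y(-tSv)\le C\big(B_y(t)+t^2\tau\ell\big)\le\tfrac14t\sqrt\tau\|p\|,$$
provided $c_1$ is small. Take a union bound over steps and candidates. An efficient step then decreases $\phi$ by at least
$$t\|S^\top p\|-h_y(-tSv)\ge\tfrac12t\|S^\top p\|.$$
By convexity the decrease is at most $\|w^k\|\|S^\top p\|$. Both claims follow.

(d), (e) Condition on the past at time $i$, and let $a=e_i$ for (d) and $a=R$ for (e). Fix $j$ and one candidate at each step $i,\dots,j-1$. These candidates form an $m\times M$ Gaussian matrix $G$.

For fixed $w$, the vector $Gw$ has the law of $\|w\|\xi$. So for a 1-Lipschitz function $g$ and fixed $\rho$, (G1) shows that
$$\big|\mathbb Eg(y^i+Gw+\rho\xi)-\mathbb Eg(y^i+\sqrt{\rho^2+\|w\|^2}\,\xi)\big|\le\|w\|\sqrt{2u}\tag{4.5}$$
fails with probability at most $2e^{-u}$. Lemma 4.2 likewise applies to $y^i+Gw$.

Take a union bound over $i$, $j$, the candidates, and all $(w,\rho)$ with coordinates in $(a/P^2)\mathbb Z\cap[-Pa,Pa]$. For Lemma 4.2, include all dyadic $t\in[a/P^2,\theta\|w\|]$. For given $M$ there are at most $\exp(CM\ell)$ cases, so $u=CM\ell$ suffices.

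Round the actual coefficients $(w^i,\dots,w^{j-1})$, and $\rho$, toward zero onto this grid. Since $M\le Q$ and $\|G\|\le Q^2$, the coefficient vector moves by at most $Qa/P^2$, and $y^j$ moves by at most $Q^3a/P^2$. The left side of (4.5) changes by at most $a/P$.

Taking $g=\operatorname{dist}(\cdot,Y)$ and $j=i+1$ gives (e). Taking $g=\operatorname{dist}(\cdot,Y_i)$ and $\rho=0$ gives (4.2), because $y^j\in Y_i$.

For (4.3), the rounded coefficient vector has norm in $[\sigma/2,\sigma]$. If $t\ge e_i/P^2$, pass to the rounded point by (2.2) and round $t$ up to a dyadic value. If $t<e_i/P^2$, use $B_{y^j}(t)\le mt^2/2$. ∎

The rest of this section is deterministic and takes place on $\mathcal G$. The next lemma converts recent noise into progress.

**Lemma 4.4.** Let $i<j<K'$ satisfy $e_j\ge e_i/2$ and $\sigma:=\sigma_{i,j}\ge e_i/P$, and let step $j$ be efficient.

(i) Suppose that $\mathbb E\operatorname{dist}(y^i+\rho\xi,Y_i)\le\rho\sqrt d$ for some $d\ge\tau$ and $\rho\ge(1+2\theta)\sigma$. Put $\Gamma=e_i\sqrt d/\sigma+d+(j-i)\tau\ell$. Then
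$$\phi(y^j)-\phi(y^{j+1})\ge\frac{c\tau e_i^2}{\kappa\Gamma},\qquad \|w^j\|\ge c\sqrt{\frac\tau\kappa}\,\frac{e_i}{\Gamma}.$$

(ii) Suppose that $\sigma_{i,j'}\ge(1+2\theta)\sigma$ for some $j<j'\le K'$, and put $M=(j'-i)\tau$. Then
$$\phi(y^j)-\phi(y^{j+1})\ge\frac{c\tau e_i}{\kappa}\min\Big\{\frac{\sigma}{\sqrt{M\ell}},\frac{e_i}{M\ell}\Big\}.\tag{4.6}$$

*Proof.* (i) Let $Z_s=\operatorname{dist}(y^i+s\xi,Y_i)$. It is convex in $s$ and $Z_0=0$, so $\mathbb EZ_s\le s\sqrt d$ for $s\le\rho$. By (G1), $\mathbb EZ_s^2\le2s^2d$. Since $\phi(y^i+s\xi)\le\frac12(e_i+Z_s)^2$,
$$B_{y^i}(s)\le e_is\sqrt d+s^2d\qquad(s\le\rho).$$
Hence (4.3) gives $B_{y^j}(t)\le C\Gamma t^2+te_i/P$ for $t\le\theta\sigma/4$.

Choose $t=c\sqrt\tau\|p^j\|/\Gamma$ with $c$ small. By (2.1), $e_i/(4\sqrt\kappa)\le\|p^j\|\le e_i$. The upper bound gives $t\le c\sigma\le\theta\sigma/4$. The lower bound gives $e_i/P\le c_1\|p^j\|/2$. Since also $\tau\ell\le\Gamma$, the hypothesis of Lemma 4.3(c) holds, and (i) follows.

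(ii) By (4.2), part (i) applies with $\rho=\sigma_{i,j'}$ and $d=CM\ell$. ∎

An *epoch* is the set of steps $k<K'$ with $e_k\in(e/2,e]$, where $e=2^{-\nu}e_0$ for an integer $\nu\ge0$. These steps are consecutive, and together they decrease $\phi$ by at most $e^2/2$.

**Lemma 4.5.** Let $d\ge\tau$. Suppose that for every $i\le K'$ there is $\rho>0$ with $F_\rho(y^i)\le\rho\sqrt d$. Then every epoch has at most $C\kappa^{5/2}\ell^7d/\tau$ steps.

*Proof.* Divide the epoch into blocks of $L=\ell\lceil C_2\kappa\ell d/\tau\rceil$ steps, with $C_2$ a large absolute constant. We may assume that it contains a full block. Put $M=L\tau$ and $\rho_1=e\sqrt d/(M\ell)$. Then $M\le C\kappa\ell^2d$ and $M\le Q$, and
$$e/Q^2\le\rho_1\le e/(4\sqrt d).$$

*Every full block has noise at least $\rho_1$.* Suppose that the block starting at $i$ does not. Take $\rho$ from the hypothesis at $y^i$. Jensen's inequality and (2.1) give $\rho\sqrt d\ge e_i$, so $\rho\ge2\rho_1$.

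After the first $\ell$ steps of the block, $\sigma_{i,j}\ge e/(2Q^3)$ by Lemma 4.3(b). As $Y\subset Y_i$, Lemma 4.4(i) applies to every later efficient step $j$ of the block, with $\Gamma\le3e\sqrt d/\sigma_{i,j}$. It gives
$$\sigma_{i,j+1}^2\ge\Big(1+\frac{c\tau}{\kappa d}\Big)\sigma_{i,j}^2,$$
where $c$ does not depend on $C_2$. There are at least $L/\ell-1$ such steps. For large $C_2$ they raise the noise above $e$, a contradiction.

*Any $q=20\ell+3$ consecutive full blocks decrease $\phi$ by at least $ce^2/(\kappa^{3/2}\ell^4)$.* Let $\Sigma_a$ be the joint noise of blocks $a,\dots,q$. All these numbers lie in $[e/Q^2,Q^3e]$, and $Q^{10}\le2^{10\ell}$. Hence $\Sigma_{a+2}^2\ge\Sigma_a^2/2$ for some $a\le q-2$.

Let $i$ be the start of block $a$ and $j'$ the end of block $q$. Every step $j$ of block $a+1$ satisfies $\rho_1\le\sigma_{i,j}\le\sigma_{i,j'}/\sqrt2$, and $(j'-i)\tau\le qM$. By (4.6), each efficient step of that block decreases $\phi$ by at least $c\tau e^2/(\kappa^{3/2}\ell^3M)$. The block has at least $M/(\tau\ell)$ efficient steps, which proves the claim.

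The epoch therefore has at most $C\kappa^{3/2}\ell^4\,qL$ steps. ∎

### 4.3 The accumulated noise

It remains to verify the hypothesis of Lemma 4.5. We show that, as far as the smoothed distance to $Y$ is concerned, $y^j$ behaves like a centred Gaussian vector with standard deviation $\sigma_{0,j}$.

**Theorem 4.2.** Under Assumptions E and S, the following holds on $\mathcal G$. For every $j\le K'$, the level $\sigma=\sigma_{0,j}$ is admissible, and
$$\big|F_\rho(y^j)-\omega(\sqrt{\sigma^2+\rho^2})\big|\le\tfrac12V(\sigma)+\rho\qquad\text{for all }\rho\ge0.\tag{4.7}$$

To sum the errors in Lemma 4.3(e), we must bound the total step length. A single long step may make little progress, but (4.6) prevents this from happening repeatedly.

**Lemma 4.6.** For $j\le K'$,
$$\sqrt\tau\sum_{k<j}\|w^k\|\le C\kappa\ell^{9/2}(R+\sqrt\tau\,\sigma_{0,j}).$$

*Proof.* Take the steps before $j$ in the epoch with level $e$, and divide them into blocks of $\ell$ steps. Every block, including a final incomplete one, has noise at most $\hat s=\min\{\sigma_{0,j},Q^3e\}$.

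For $t\in2^{\mathbb Z}e/P$, let $n_t$ count the full blocks with noise in $[t,2t)$. Choose $t$ to maximize $tn_t$. At most $C\ell$ classes above $e/P$ are occupied, so by Cauchy–Schwarz within each block,
$$\sum_{k\text{ in the epoch}}\|w^k\|\le\sqrt\ell\,\big(C\ell\,tn_t+Ke/P+\hat s\big).\tag{4.8}$$
We claim that
$$\sqrt\tau\,tn_t\le C\kappa\ell^2(e+\sqrt\tau\,\hat s).\tag{4.9}$$
This is clear if $t<e/P$ or $n_t\le2$. Otherwise, group the blocks of class $t$ into $W=\lfloor n_t/3\rfloor\ge n_t/5$ successive triples. Each triple spans a window of consecutive blocks, and the windows are disjoint.

By the choice of $t$, at most $n_t/32\le W/4$ blocks have noise at least $64t$. The squared noises of the remaining blocks sum to at most $256t^2n_t\le1280t^2W$. Hence at least $W/2$ windows have squared noise at most $5120t^2$.

Let such a window run from $i$ to $j'$, and put $M=(j'-i)\tau$. Its first and last blocks have noise at least $t$. Every step $k$ of an inner block therefore satisfies
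$$\sigma_{i,k}\ge t,\qquad \sigma_{i,j'}^2\ge\sigma_{i,k}^2+t^2\ge(1+2\theta)^2\sigma_{i,k}^2.$$
The inner blocks contain at least $M/(3\ell\tau)$ efficient steps. By (4.6), the window decreases $\phi$ by at least
$$\frac{ce}{\kappa\ell^2}\min\{t\sqrt\tau,e\}.$$
Thus $W\min\{t\sqrt\tau,e\}\le C\kappa\ell^2e$. Since $t\le\hat s$, this proves (4.9).

Insert (4.9) into (4.8) and sum over the epochs. The levels $e$ sum to at most $2R$. Use $\hat s\le\sigma_{0,j}$ for the first $4\ell+1$ levels. For the remaining levels use $\hat s\le Q^3e$, so that their terms $\sqrt\tau\hat s$ sum to at most $R$. ∎

*Proof of Theorem 4.2.* Let $\rho\le PR/2$. Apply Lemma 4.3(e) at each step $k<j$ with smoothing level $(\rho^2+\sigma_{k+1,j}^2)^{1/2}\le PR$. The differences telescope. By Lemma 4.6, the left side of (4.7) is at most
$$C\kappa\ell^5(R+\sqrt\tau\sigma)+KR/P\le V(\sigma)/2.$$
If $\rho>PR/2$, it is at most $\|y^j\|+\sqrt m\sigma\le2Q^4R\le\rho$.

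Finally, (4.7) with $\rho=0$ and (2.1) give $\omega(\sigma)\le\sqrt\kappa R+V(\sigma)/2\le V(\sigma)$. ∎

*Proof of Theorem 4.1.* Work on $\mathcal G$. If $K'<K$, the error is zero. Otherwise, Theorem 4.2 and Definition 4.1 give
$$\inf_{\rho>0}F_\rho(y^i)/\rho\le\sqrt{d_\star}+1\qquad(i\le K).$$
So Lemma 4.5 applies with $d=4(d_\star+\tau)$. Each epoch has at most $T=\kappa^3\ell^8(d_\star+\tau)/\tau$ steps, and hence $e_K\le2^{1-K/T}e_0$. This gives the first inequality. The second follows from Lemma 4.1. ∎

## 5 Applications

In this section $A=I$ and $m=n$, and Assumption S is in force. Each column $a$ of a sketch supplies a new Gaussian equation $\langle a,x\rangle=\langle a,\bar x\rangle$. For $\tau=\beta=1$, Algorithm 1 is one pass of the exact-step Bregman–Kaczmarz method over a Gaussian system. Measurements arrive in this way in online compressed sensing [3].

| Solution | $\delta$ | Equations used by SBP | Shown in |
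|---|---|---|---|
| $s$-sparse, entries at most $\lambda$ | at most $s$ | at most $s+\tau$ | Theorem 5.1 |
| one active group of size $s$ | $s$ | $\sqrt{sn}$ | Theorems 4.1, 5.2 |
| rank $r$, size $N\times N$ | at most $rN$ | $r^{5/7}N^{9/7}$ | Theorem 5.3 |

*Table 1. Orders up to powers of $\Lambda$, under the hypotheses of the stated theorems. The non-adaptive bound of [7] is of order $n$ in each row, with $n=N^2$ in the last.*

We take $f=\mathcal N+\frac12\|\cdot\|^2$ for a norm $\mathcal N$, as in the augmented models of [25]. Let $\mathcal N^\circ$ be the dual norm and $\mathcal B$ its unit ball. Write $y=x+z$, where $z$ is the projection of $y$ onto $\mathcal B$. Then $x=\nabla f^*(y)$, $Y=\bar x+\partial\mathcal N(\bar x)$, and
$$\phi(y)=\phi(0)+\tfrac12\|x\|^2-\langle\bar x,y\rangle=\tfrac12\|x-\bar x\|^2+\mathcal N(\bar x)-\langle z,\bar x\rangle.\tag{5.1}$$
By the triangle and Cauchy–Schwarz inequalities, Assumption E holds with $\kappa=1+2\alpha$ whenever
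$$\operatorname{dist}(z,\partial\mathcal N(\bar x))^2\le4\alpha\big(\mathcal N(\bar x)-\langle z,\bar x\rangle\big)\qquad\text{for all }z\in\mathcal B.\tag{5.2}$$

### 5.1 Sparse Kaczmarz method

**Theorem 5.1.** Let $n\ge3$ and $\mathcal N=\lambda\|\cdot\|_1$. Let $\bar x$ have $s\ge1$ nonzero entries, the smallest of modulus $|\bar x|_{\min}$. Then Assumption E holds with $\kappa=1+2\lambda/|\bar x|_{\min}$, and with probability at least $1-\eta$,
$$D_f^{x_*^K}(x^K,\bar x)\le4\exp\Big(-\frac{K\tau}{\Lambda^5(s+\|\bar x\|^2/\lambda^2+\tau)}\Big)f(\bar x).$$

*Proof.* Condition (5.2) holds coordinatewise with $\alpha=\lambda/|\bar x|_{\min}$, which gives the constant known from [4]. Also $\lambda^2s\le R^2\le2\lambda^2s+2\|\bar x\|^2$. Put
$$\psi(t)=\mathbb E(|\xi_1|-t)_+^2=\sqrt{2/\pi}\,e^{-t^2/2}\int_0^\infty a^2e^{-ta-a^2/2}\,da.$$
This formula gives $\psi(t)\le e^{-t^2/2}$ and $-\psi'(t)/\psi(t)\le t+2$ for $t\ge0$. Moreover,
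$$\omega_2(\sigma)^2:=\mathbb E\operatorname{dist}(\sigma\xi,Y)^2=R^2+\sigma^2s+\sigma^2(n-s)\psi(\lambda/\sigma),$$
and $\omega(\sigma)\le\omega_2(\sigma)\le\omega(\sigma)+\sigma$ by (G1).

For admissible $\sigma$, put $\bar\sigma=\max\{\sigma,\lambda/\sqrt{2\ln n}\}$ and $\rho^2=\bar\sigma^2/\ln n$. Then $\omega_2(\bar\sigma)\le2V(\bar\sigma)$, by admissibility if $\bar\sigma=\sigma$ and by the bound on $\psi$ otherwise. The bound on $\psi'/\psi$ gives $\omega_2(\sqrt{\bar\sigma^2+\rho^2})\le C\omega_2(\bar\sigma)$. Hence
$$d_\star\le CV(\bar\sigma)^2/\rho^2\le C\Lambda^2\ell^2(R^2/\lambda^2+\tau),$$
and Theorem 4.1 applies. ∎

### 5.2 Group-sparse solutions

We next show that the geometric mean in Theorem 4.1 is attained. Split $x=(x',x'')\in\mathbb R^s\times\mathbb R^{n-s}$ and take
$$\mathcal N(x)=\|x'\|+\lambda\|x''\|,\qquad \lambda=\tfrac14\sqrt{(n-s)/s},\qquad \bar x=(\bar x',0),\quad\|\bar x'\|=1.$$

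**Theorem 5.2.** This problem satisfies Assumption E with $\kappa=3$, and $s-1\le\delta\le66s$. If
$$\Lambda\tau\le s\le n/\Lambda^3\qquad\text{and}\qquad K\tau\le\sqrt{sn}/\Lambda^2,$$
then $\|x^K-\bar x\|\ge\frac12\|\bar x\|$ with probability at least $1-\eta$.

Both of our lower bounds follow from the next lemma, which compares the noise of the first step with the total noise allowed by Theorem 4.2.

**Lemma 5.1.** Let $\mathcal N$ be any norm for which Assumption E holds. Suppose that $Y$ lies in an affine subspace that misses $0$ and has codimension greater than $\tau$. Let $0<\sigma_-\le\sigma_+$ satisfy the following conditions.

- Every admissible $\sigma$ is at most $\sigma_+$.
- For a Gaussian sketch $S$ and $v=S^\top\bar x/\|S^\top\bar x\|$, we have $\mathbb P(\mathcal N^\circ(Sv)>1/\sigma_-)\le1/Q$.

Then, with probability at least $1-\eta$,
$$\|x^K\|^2\le C\|\bar x\|\sqrt{\tau\ell}\,\Big(\sigma_++\sqrt{K(\sigma_+^2-\sigma_-^2)}\Big).$$

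*Proof.* From a point outside the affine subspace, $\tau$ Gaussian directions almost surely cannot reach it. By induction, $K'=K$ almost surely. On $\mathcal G$, Theorem 4.2 therefore gives $\sigma_{0,K}\le\sigma_+$.

Outside a further event of probability $\eta/2$, all candidates satisfy $\|S^\top\bar x\|\le C\sqrt{\tau\ell}\|\bar x\|$, and all candidates at step $0$ satisfy $\sigma_-Sv\in\mathcal B$. By (5.1),
$$\phi(0)-\|w^0\|\|S_0^\top\bar x\|\le\phi(y^1)\le\phi(\sigma_-S_0v)=\phi(0)-\sigma_-\|S_0^\top\bar x\|.$$
So $\|w^0\|\ge\sigma_-$, and consequently $\sigma_{1,K}^2\le\sigma_+^2-\sigma_-^2$.

Finally, $\phi(y^K)\le\phi(0)$ and (5.1) give
$$\tfrac12\|x^K\|^2\le\langle\bar x,y^K\rangle\le C\sqrt{\tau\ell}\,\|\bar x\|\sum_{k<K}\|w^k\|.$$
Apply Cauchy–Schwarz to the terms with $k\ge1$. ∎

*Proof of Theorem 5.2.* For $\|z'\|\le1$ we have $\|z'-\bar x'\|^2\le2(1-\langle z',\bar x'\rangle)$. So (5.2) holds with $\alpha=1$. Here
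$$Y=\{2\bar x'\}\times\{y'':\|y''\|\le\lambda\},\qquad R=2,$$
and the affine hull of $Y$ misses $0$ and has codimension $s>\tau$. The first group of coordinates gives $\delta\ge s-1$, while $\delta\le\mathbb E\operatorname{dist}(\xi,4\sqrt s\,Y)^2\le65s+1$.

Put $\sigma_c=1/(4\sqrt s)$. Since $\omega(\sigma)\ge\sigma(\sqrt{n-s}-1)-\lambda$, an admissible $\sigma$ satisfies
$$\sigma(\sqrt{n-s}-1-\Lambda\sqrt\tau)\le\lambda+2\Lambda.$$
We may therefore take $\sigma_+=\sigma_c(1+C\Lambda\sqrt{s/n})$.

By (4.4) and (G1), except with probability $1/Q$, we have $\|(Sv)'\|\le4\sqrt s$ and $\|(Sv)''\|\le\sqrt{n-s}+C\sqrt\ell$. So we may take $\sigma_-=\sigma_c/(1+C\sqrt{\ell/n})$.

Then $\sigma_+^2-\sigma_-^2\le C\Lambda/\sqrt{sn}$, and Lemma 5.1 yields
$$\|x^K\|^2\le C\sqrt{\tau\ell/s}+C\big(K\tau\ell\Lambda/\sqrt{sn}\big)^{1/2}\le C\sqrt{\ell/\Lambda}\le\tfrac14.\qquad∎$$

### 5.3 Low-rank solutions

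Let $n=N^2$ and identify $\mathbb R^n$ with the $N\times N$ matrices. For these, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ the spectral norm and $\|\cdot\|_*$ the nuclear norm.

**Theorem 5.3.** Let $\mathcal N=\lambda\|\cdot\|_*$. Let $\bar x$ have rank $1\le r\le N/2$ and nonzero singular values in $[\lambda/\alpha,\lambda]$. Then Assumption E holds with $\kappa=1+2\alpha$, and $\delta\le CrN$. Each of the following holds with probability at least $1-\eta$.

(i) If $\tau\le rN$, then
$$D_f^{x_*^K}(x^K,\bar x)\le4\exp\Big(-\frac{K\tau}{\Lambda^5\,r^{5/7}N^{9/7}}\Big)f(\bar x).$$

(ii) If $r\le N/\Lambda^4$, $\tau\le rN/\Lambda^3$ and $K\t\le r^{5/7}N^{9/7}/\Lambda^4$, then $\|x^K-\bar x\|\ge\frac12\|\bar x\|$.

The two parts match up to powers of $\Lambda$, because $\|x^K-\bar x\|^2\le2D_f^{x_*^K}(x^K,\bar x)$ and $f(\bar x)\le\kappa\|\bar x\|^2/2$.

We need two random matrix estimates. They are finite-size forms of the square-root edge of the Marchenko–Pastur law and of the subcritical spike phenomenon [26]. We include short proofs.

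**Lemma 5.2.** Let $G$ be an $N\times N$ standard Gaussian matrix.

(a) For $0\le u\le1$, let $Z_u$ be the Frobenius distance from $G$ to the spectral-norm ball of radius $2\sqrt N(1-u)$. Then
$$cNu^{7/4}-C\sqrt N\le\mathbb EZ_u\le CNu^{7/4}+C\sqrt N.$$

(b) If $E$ has rank $r$ and $\|E\|_{\rm op}\le\sqrt N/2$, then $\mathbb E\|G+E\|_{\rm op}\le2\sqrt N+r/\sqrt N$.

*Proof.* (a) Use (G4), and replace each $\chi_k$ by $\sqrt k$ to obtain a deterministic matrix $J$. This changes $\mathbb EZ_u$ by at most $C\sqrt N$. Let $\nu(v)$ count the singular values of $J$ above $2\sqrt N(1-v)$. Since $\|J\|_{\rm op}\le2\sqrt N$, the squared distance from $J$ to the ball is
$$8N\int_0^u(u-v)\,\nu(v)\,dv.$$
It therefore suffices to prove $cNv^{3/2}-C\le\nu(v)\le CNv^{3/2}+C$.

The $L\times L$ bidiagonal matrix of ones has singular values $2\cos\frac{i\pi}{2L+1}$, $1\le i\le L$. The leading $L\times L$ block of $J$ differs from $\sqrt N$ times this matrix by at most $2L/\sqrt N$ in spectral norm. Taking $L=\lfloor vN/2\rfloor$ gives the lower bound, since the singular values of $J$ dominate those of its submatrices.

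For the upper bound we may assume $v\le1/4$. Take $L=\lceil2vN\rceil$ and delete the entry linking the two diagonal blocks, which changes the count by at most one. The trailing block has norm at most $2\sqrt{N-L}\le2\sqrt N(1-v)$. The leading block contributes at most $CL\sqrt{v+1/N}\le CNv^{3/2}+C$.

(b) Let $g,g'$ be independent standard Gaussian vectors. By (G3),
$$\mathbb E\|G+E\|_{\rm op}\le\mathbb E\max_{\|a\|=\|a'\|=1}\big(\langle g,a\rangle+\langle g',a'\rangle+a^\top Ea'\big).$$
Let $\Pi,\Pi'$ project onto the column and row spaces of $E$. Then $a^\top Ea'\le\frac{\sqrt N}4(\|\Pi a\|^2+\|\Pi'a'\|^2)$. For a unit vector $a$, completing squares gives
$$\langle g,a\rangle+\frac{\sqrt N}4\|\Pi a\|^2\le\frac{\sqrt N}2+\frac{\|\Pi g\|^2}{\sqrt N}+\frac{\|g-\Pi g\|^2}{2\sqrt N}.$$
The right side has mean $\sqrt N+r/(2\sqrt N)$. The same bound applies to $a'$. ∎

*Proof of Theorem 5.3.* By scaling, assume $\lambda=1$. Let $a_i,a_i'$, $1\le i\le r$, be the left and right singular vectors of $\bar x$. Let $\mathcal T^\perp$ be the space of matrices whose column and row spaces are orthogonal to these vectors. Then
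$$\partial\mathcal N(\bar x)=\Big\{\sum_ia_ia_i'^\top+W:\ W\in\mathcal T^\perp,\ \|W\|_{\rm op}\le1\Big\}.$$
For $\|z\|_{\rm op}\le1$, take $W$ to be the projection of $z$ onto $\mathcal T^\perp$. This gives
$$\operatorname{dist}(z,\partial\mathcal N(\bar x))^2\le\sum_i\big(\|za_i'-a_i\|^2+\|z^\top a_i-a_i'\|^2\big)\le4\sum_i(1-a_i^\top za_i'),$$
and (5.2) follows. Also $R\le2\sqrt r$. The affine hull of $Y$ misses $0$ and has codimension $r(2N-r)$.

Put $\sigma_c=1/(2\sqrt{N-r})$, $u(\sigma)=1-\sigma_c/\sigma$ and $u_0=(r/N)^{2/7}$, so that $Nu_0^{7/4}=\sqrt{rN}$. The component of $\xi$ in $\mathcal T^\perp$ is a Gaussian matrix of order $N-r$. By Lemma 5.2(a), for $\sigma\ge\sigma_c$,
$$cNu(\sigma)^{7/4}-C\sqrt N\le\omega(\sigma)/\sigma\le CNu(\sigma)^{7/4}+C\sqrt{rN}.\tag{5.3}$$
In particular, $\delta\le\omega(\sigma_c)^2/\sigma_c^2+1\le CrN$.

For $\tau\le rN$ and $\sigma\ge\sigma_c$, we have $V(\sigma)/\sigma\le5\Lambda\sqrt{rN}$. Hence every admissible $\sigma\ge\sigma_c$ satisfies
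$$u(\sigma)\le C\Lambda^{4/7}u_0.\tag{5.4}$$

(i) For admissible $\sigma$, put $\bar\sigma=\max\{\sigma,\sigma_c\}$ and $\rho^2=u_0\bar\sigma^2$. Then $u(\sqrt{\bar\sigma^2+\rho^2})\le u(\bar\sigma)+u_0$. By (5.3) and (5.4),
$$\omega(\sqrt{\sigma^2+\rho^2})+V(\sigma)\le C\Lambda\bar\sigma\sqrt{rN}.$$
Thus $d_\star\le C\Lambda^2rN/u_0=C\Lambda^2r^{5/7}N^{9/7}$, and Theorem 4.1 applies.

(ii) Here $\Lambda u_0\le1$, so (5.4) allows $\sigma_+=\sigma_c(1+\Lambda u_0)$.

As in (4.4), write $Sv=\xi_\perp+\chi\bar x/\|\bar x\|$. Except with probability $1/(2Q)$, we have $\chi\le C\sqrt{\tau\ell}$. The second summand then has spectral norm at most $C\alpha\sqrt{\tau\ell/r}\le\sqrt N/2$.

Condition on such a $\chi$. By Jensen's inequality, replacing $\xi_\perp$ with $\xi$ cannot decrease the expected spectral norm. Lemma 5.2(b) and (G1) give, except with probability $1/(2Q)$,
$$\|Sv\|_{\rm op}\le2\sqrt N+r/\sqrt N+C\sqrt\ell\le(1+\Lambda u_0)/\sigma_c.$$
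So we may take $\sigma_-=\sigma_c/(1+\Lambda u_0)$, and $\sigma_+^2-\sigma_-^2\le C\Lambda u_0/N$.

Since $\|\bar x\|\ge\sqrt r/\alpha$, Lemma 5.1 and the hypothesis $K\tau\le r^{5/7}N^{9/7}/\Lambda^4$ yield
$$\frac{\|x^K\|^2}{\|\bar x\|^2}\le C\alpha\sqrt\ell\left(\sqrt{\frac{\tau}{rN}}+\sqrt{\frac{K\tau\Lambda u_0}{rN}}\right)\le\frac{C\alpha\sqrt\ell}{\Lambda^{3/2}}\le\frac14.\qquad∎$$

## 6 Conclusion

For well-conditioned problems and small fresh Gaussian sketches, exact Bregman projections started from zero do benefit from the structure of the solution, but in general by less than a single large projection does. Up to powers of $\kappa$ and logarithms, their worst-case cost is $\sqrt{m\delta}$ equations. Under the hypotheses of Theorem 5.3, their cost for low-rank recovery is $r^{5/7}N^{9/7}$. Adaptive selection from polynomially many sketches, under Assumption S, changes neither order.

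Several questions remain. Our powers of $\kappa$ and $\ell$ are large, and better ones would be needed for ill-conditioned systems or for numerical predictions. The proofs use new Gaussian sketches at every step and do not cover repeated sampling of fixed rows. Finally, the lower bounds use the initialization $x_*^0=0$, and it would be useful to know whether another initialization avoids them.
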